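# Linear estimators for uniformly quantized FIR systems: exact minimax rates under Gaussian input

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a finite impulse response of fixed order $n$ can be identified by estimators that are linear in $N$ uniformly quantized outputs, with coefficients that depend arbitrarily on the input. The input is white and Gaussian, and the system ranges over a compact set that has nonempty interior and excludes the origin. The white-noise model of quantization predicts an optimal mean square error of order $1/N$. We show that this prediction fails in both directions. Without measurement noise, the minimax error of linear estimators has order $N^{-1-1/n}$. With Gaussian noise of any fixed and known positive variance, it has order $(\log N)^{1+n/2}/N$, so a nonlinear step is necessary to reach $1/N$. We also settle a question of Risuleo, Bottegal, and Hjalmarsson: their bias-compensated estimator never attains the Cramér-Rao bound. In the limit of large system gain, its efficiency vanishes with the noise level, whereas a compensation matched to the realized input is more than 92% efficient at every positive noise level.**

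***Index Terms*—System identification, quantized data, linear estimation, minimax rates, white-noise hypothesis.**

## I. Introduction

A quantizer reports only the interval in which a measurement lies. The simplest way to use such data is to replace each interval with its midpoint and to apply a linear estimator. The usual justification models the quantization error as independent uniform noise [2]. Under this model, least squares is the best linear unbiased estimator, and its mean square error decays as $1/N$ in the number of samples.

Identification from quantized data has a large literature; see [3], [4]. Likelihood methods such as [5] describe the quantizer exactly, at the cost of iterative computation. Risuleo, Bottegal, and Hjalmarsson [1] asked how far one can go with linear operations instead. They derived the least-squares projection of the midpoints from a variational bound, showed that it is asymptotically biased, and removed the bias with a nonlinear rescaling. Their simulations suggested that the rescaled estimator is efficient, and they left this open. Their work also raises a more basic question: is the bias a defect of least squares, or of linearity itself?

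The same question arises in frame theory. There, the white-noise model gives a mean square error of order $1/N$ for linear reconstruction, while no decoder can improve on $1/N^2$ [6]. The model is known to be inexact [7]. For Gaussian frames, Melnykova and Yılmaz [8] showed that the error of least squares stops at a positive floor. With dithering, nonlinear decoders reach $1/N^2$ up to logarithms [9], [10]. Linear decoders other than least squares are known to help when the quantizer has memory [11]. To our knowledge, the best rate of a linear decoder under memoryless quantization of Gaussian measurements has not been determined.

In this paper, we find this rate up to constant factors, for fixed model order $n$ and white Gaussian input. Without measurement noise it is $N^{-1-1/n}$, so a linear estimator can remove the floor and also beat the white-noise prediction. With Gaussian noise it is $(\log N)^{1+n/2}/N$, so linear estimators can be consistent but cannot reach the predicted rate. We then return to the nonlinear estimator of [1], show that it is never efficient, and quantify the gain from matching the compensation to the input.

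The noise-free exponent is familiar from the discrepancy of half-spaces [12], [13] and from approximation with threshold networks [14]. Those results do not give our lower bound. Our target is one linear function, which well-chosen half-spaces would approximate with squared error $N^{-2}$; the obstruction comes from the half-spaces that the input dictates. The closest result we know is the saturation theorem of Mao and Xu [15], for networks on the whole sphere with quasi-uniform directions. Here we need a bound on an arbitrary small ball, for random and dependent hyperplanes that may be very close to each other.

Our upper bounds borrow three ideas: Möbius inversion of equispaced sums [16], nearest-neighbor control variates [17], and band-limited kernels for analytic functions [18].

Section II states the problem. Sections III and IV treat noise-free and noisy data, respectively. Section V studies bias compensation, and Section VI concludes. The longer proofs are in the Appendix.

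## II. Problem formulation

We use the model of [1, Sec. VI]. The latent output is

$$w_k=U_k^Tg_0+\varepsilon_k,\qquad [U_k]_i=u_{k-i},\qquad k=1,\dots,N,$$

where $g_0\in\mathbf R^n$ is unknown. The input $u$ is a known white Gaussian sequence with variance $\lambda^2$. The noise $\varepsilon$ is an independent white Gaussian sequence with known variance $\sigma^2\ge0$. A uniform quantizer with step $L$ reports the interval containing $w_k$.

Replacing $(u,g_0,\sigma)$ with $(u/\lambda,\lambda g_0/L,\sigma/L)$, we may take $\lambda=L=1$. The observed midpoints are then

$$\bar z_k=q(w_k),\qquad q(x)=\lfloor x\rfloor+\tfrac12 .$$

We call an estimator *linear* if it has the form

$$\hat g=a_0(u)+\sum_{k=1}^Na_k(u)\,\bar z_k,\tag{1}$$

where the vectors $a_k(u)$ are arbitrary measurable functions of the whole input. An example is the midpoint projection $\hat g^{\rm LS}=(U^TU)^{-1}U^T\bar z$ of [1], where $U$ has rows $U_k^T$.

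Fix a compact set $\Theta\subset\mathbf R^n\setminus\{0\}$ with nonempty interior. Choose $0<a<1<b$ such that $a\le\|g\|\le b$ on $\Theta$. The coefficients in (1) may depend on $\Theta$, $\sigma$, and $N$.

*Problem 1:* Find the order, as $N\to\infty$, of

$$R_N(\sigma)=\inf_{\hat g\ {\rm linear}}\ \sup_{g_0\in\Theta}\mathbf E\|\hat g-g_0\|^2,$$

where the expectation is over the input and the noise.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $n$, $\Theta$, and $\sigma$, but not on $N$. We write $\phi$ for the standard normal density on $\mathbf R^n$, and $\omega_j=2\pi j$.

## III. Linear estimation from noise-free data

*Theorem 2:* For all sufficiently large $N$,

$$c\,N^{-1-1/n}\le R_N(0)\le C\,N^{-1-1/n}.$$

The upper bound is attained by a linear estimator that is exactly unbiased on $\Theta$. The lower bound also holds for all estimators of the form $\sum_kf_k(u,\bar z_k)$.

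By the last statement, replacing the midpoints with other reconstruction points cannot improve the rate, even if those points change with the time and the input.

### A. An unbiased estimator

We first find a linear formula that recovers the system from its quantized responses to all regressors.

*Lemma 3:* There is a smooth, compactly supported $\nu:\mathbf R^n\to\mathbf R^n$ such that

$$\int\nu(x)\,q(x^Tg)\,{\rm d}x=g\qquad\text{whenever }a\le\|g\|\le b.\tag{2}$$

*Proof:* Take $G\in C_c^\infty(0,\infty)$ with $G(t)=1/(2t)$ on $[1/b,1/a]$. Take a smooth $\eta$ that vanishes near zero and equals one on $[1/b,\infty)$. With $\mathfrak m$ the Möbius function, set

$$\Psi(t)=\eta(|t|)\sum_{j\ge1}\mathfrak m(j)\,G(j|t|).$$

This function is even, smooth, compactly supported, and zero near the origin. The sum of $\mathfrak m$ over the divisors of any integer greater than one vanishes. Hence

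$$\sum_{j\in\mathbf Z}\Psi(j/r)=2G(1/r)=r,\qquad a\le r\le b.\tag{3}$$

Next, we write $\Psi$ as the one-dimensional marginal of a radial function. Let $\Psi(t)=f(t^2)$ and define $(Af)(s)=\int_{\mathbf R}f(s+y^2)\,{\rm d}y$. Polar coordinates give $A^2f(s)=\pi\int_s^\infty f$. So the operator $\tilde Af=-\pi^{-1}A(f')$ satisfies $A\tilde Af=f$. It also preserves smoothness and compact support on $[0,\infty)$. Therefore $\psi(x)=(\tilde A^{n-1}f)(\|x\|^2)$ is smooth, has compact support, and has marginal $\Psi$.

Set $\nu=-\nabla\psi$. By rotation invariance, it suffices to check (2) for $g=(r,0,\dots,0)^T$. The last $n-1$ components of the integral vanish. The first is $-\int\Psi'(t)q(rt)\,{\rm d}t=\sum_j\Psi(j/r)$, which equals $r$ by (3). ∎

We now estimate the integral in (2) from the data. Let $M=\lfloor N/(2n)\rfloor$. The vectors $X_i=U_{ni}$, $i\le2M$, are independent and standard normal. At these points we observe the function $f(x)=q(x^Tg_0)$.

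Let $\hat f(x)$ be the observed value at the point nearest to $x$ among $X_1,\dots,X_M$. If that point is farther than one from $x$, set $\hat f(x)=0$. Define

$$\hat g=\int\nu(x)\hat f(x)\,{\rm d}x+\frac1M\sum_{i=M+1}^{2M}\frac{\nu(X_i)}{\phi(X_i)}\big(f(X_i)-\hat f(X_i)\big).\tag{4}$$

The nearest neighbors depend only on the input, so (4) is linear.

*Proposition 4:* If $\sigma=0$, the estimator (4) satisfies $\mathbf E\hat g=g_0$ and $\mathbf E\|\hat g-g_0\|^2\le CN^{-1-1/n}$ for all $g_0\in\Theta$.

*Proof:* Condition on $X_1,\dots,X_M$. The mean of (4) is $\int\nu f=g_0$, and the mean square error is at most

$$\frac1M\int\frac{\|\nu\|^2}{\phi}(f-\hat f)^2\,{\rm d}x .$$

On the support of $\nu$, the integrand is bounded by a constant. If $\hat f(x)\ne f(x)$, then the open ball around $x$ with radius $t(x)={\rm dist}(x^Tg_0,\mathbf Z)/b$ contains none of $X_1,\dots,X_M$. For $x$ in the support of $\nu$, this event has probability at most $\exp\{-cMt(x)^n\}$. Integrating first in the direction of $g_0$, and using $a\le\|g_0\|\le b$, we obtain

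$$\mathbf E\|\hat g-g_0\|^2\le\frac CM\int_0^\infty{\rm e}^{-cMt^n}\,{\rm d}t\le CM^{-1-1/n}.\qquad∎$$

### B. The lower bound

For a fixed input, a linear estimator is a step function of the true system. It jumps only across the hyperplanes $\{g:U_k^Tg=j\}$, $j\in\mathbf Z$. We show that such a function cannot be too close to a linear one.

Let $\mathcal B_r$ be the open ball with a fixed center and radius $r\rho_0$, where the center and $\rho_0$ are chosen so that $\mathcal B_4\subset\Theta$. Write a hyperplane as $H=\{\ell_H=0\}$, with $\ell_H$ affine and $\|\nabla\ell_H\|=1$. We use the metric

$$d(H,H')=\min_\pm\ \sup_{\mathcal B_4}|\ell_H\pm\ell_{H'}|.$$

For a finite family $\mathcal H$ of distinct hyperplanes, define

$$h=N^{-1/n},\qquad d_H=\min\Big\{h,\ \min_{H'\in\mathcal H\setminus\{H\}}d(H,H')\Big\}.$$

The first lemma is deterministic. It requires the hyperplanes to be separated only on average.

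*Lemma 5:* Let $n\ge2$. Let $\mathcal H$ be a finite family of distinct hyperplanes that meet $\mathcal B_4$, with

$$\sum_{H\in\mathcal H}(h/d_H)^{3/2}\le C_0N.\tag{5}$$

Let $F$ be a constant plus a finite linear combination of indicators of half-spaces, each bounded either by a member of $\mathcal H$ or by a hyperplane through the origin. Then, for $N\ge N_0$,

$$\int_{\mathcal B_4}\big(F(g)-[g]_1\big)^2{\rm d}g\ge c\,\frac hN,$$

where $c$ and $N_0$ depend only on $C_0$ and on the ball.

*Proof:* See Appendix A.

*Lemma 6:* Let $n\ge2$. Let $\mathcal H$ consist of the hyperplanes $\{g:U_k^Tg=j\}$, with $k\le N$ and $j\in\mathbf Z\setminus\{0\}$, that meet $\mathcal B_4$. They are almost surely distinct. For a suitable $C_0$ and all large $N$, they satisfy (5) with probability at least $1/2$.

*Proof:* See Appendix B.

*Proof of Theorem 2:* Proposition 4 gives the upper bound. For the lower bound, let $F(g)$ be the first component of $\sum_kf_k\big(u,q(U_k^Tg)\big)$. The maximum of the risk over $\Theta$ is at least its average over $\mathcal B_4$, and hence at least $c\,\mathbf E\int_{\mathcal B_4}(F-[g]_1)^2$. For $n\ge2$, Lemmas 5 and 6 give the result.

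For $n=1$, the function $F$ has at most $\sum_k(2b|U_k|+1)$ jumps in $\mathcal B_4$. This is at most $CN$ with probability at least $1/2$. An interval of length $t$ on which $F$ is constant contributes at least $t^3/12$ to the integral. By convexity, the integral is then at least $cN^{-2}$. ∎

## IV. Linear estimation from noisy data

For $\sigma>0$, the mean of a midpoint is given by [1, Cor. 13]:

$$\mu(x):=\mathbf E\,q(x+\varepsilon_k)=x+\sum_{j\ge1}\frac2{\omega_j}\,{\rm e}^{-\omega_j^2\sigma^2/2}\sin(\omega_jx).\tag{6}$$

This function is analytic. As a consequence, a linear estimator with small bias on $\Theta$ must also have small bias near the origin, however far $\Theta$ is from it. This constrains the Fourier transform of its coefficients up to frequencies of order $\sqrt{\log N}$, which increases the variance.

*Theorem 7:* Fix $\sigma>0$. For all sufficiently large $N$,

$$c\,\frac{(\log N)^{1+n/2}}N\le R_N(\sigma)\le C\,\frac{(\log N)^{1+n/2}}N.$$

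*Proof:* See Appendix C.

The lower bound holds even if $\Theta$ is a very small ball. Thus, no fixed amount of prior knowledge of this kind lets a linear estimator reach the rate $1/N$.

*Remark 8:* Theorems 2 and 7 also hold when the $U_k$ are independent standard normal vectors, as for the Gaussian frames of [8]. The proofs use the shift structure only to extract independent regressors and in one change of variables in Appendix B. Both steps remain valid for independent rows.

## V. Efficiency of bias compensation

Let $\sigma>0$. By [1, Thm. 14], $\hat g^{\rm LS}$ converges to $\Gamma(g_0)$, where

$$\Gamma(g)=\mathbf E\big[U_k\,\mu(U_k^Tg)\big]=\big(1+B(g)\big)g,\qquad B(g)=2\sum_{j\ge1}{\rm e}^{-\omega_j^2(\|g\|^2+\sigma^2)/2}.$$

The bias-compensated estimator $\hat g^{\rm BC}$ of [1] solves $\Gamma(g)=\hat g^{\rm LS}$. It removes the bias averaged over all inputs. Because the input is known, we may instead remove the bias for the input that was applied. The *input-matched* estimator $\hat g^{\rm IM}$ solves

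$$(U^TU)^{-1}\sum_{k=1}^NU_k\,\mu(U_k^Tg)=\hat g^{\rm LS}.\tag{7}$$

This is a standard quasi-likelihood equation [19]. Like $\hat g^{\rm BC}$, it uses the outputs only through the midpoint projection.

Let $J$ be the Fisher information matrix per sample, so that $J^{-1}$ is the asymptotic Cramér-Rao bound.

*Theorem 9:* Let $\sigma>0$ and $g_0\ne0$. The errors $\sqrt N(\hat g^{\rm BC}-g_0)$ and $\sqrt N(\hat g^{\rm IM}-g_0)$ are asymptotically normal with zero mean. Their asymptotic covariances satisfy

$$\Sigma_{\rm BC}\succeq\Sigma_{\rm IM}\succ J^{-1}.$$

Moreover, as $\|g_0\|\to\infty$ in any fixed direction, $(J\Sigma_{\rm BC})^{-1}\to\eta_{\rm BC}I$ and $(J\Sigma_{\rm IM})^{-1}\to\eta_{\rm IM}I$, where

$$\eta_{\rm BC}\le7\sigma+12\sigma^2,\qquad \eta_{\rm IM}\ge\frac{6(\pi-2)}{3\pi-2}>0.92 .$$

*Proof:* See Appendix D.

This answers the efficiency question of [1] in the negative. The same proof gives $\eta_{\rm BC}>0.92$ when $\sigma\ge0.27$. The loss is therefore easy to miss in simulations where the noise is a sizable fraction of the quantization step.

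## VI. Conclusions

For FIR systems of fixed order with white Gaussian input and uniform quantization, we have found the minimax rates of linear estimators on compact sets with nonempty interior that exclude the origin. Without noise, linear estimators can outperform the white-noise prediction by a power of $N$. With Gaussian noise, they fall short of it by a power of $\log N$. A nonlinear correction of the midpoint projection restores root-$N$ convergence. At large gain, it is nearly efficient at every noise level if it is matched to the realized input.

We have not tracked the dependence of the constants on $n$, $\Theta$, and $\sigma$, and the constants of our linear estimators may be large. The transition between the two rates when $\sigma$ decreases with $N$ remains open.

## Appendix

### A. Proof of Lemma 5

Let $e(g)=F(g)-[g]_1$. Norms of functions are taken in $L^2(\mathcal B_4)$, and we may assume $\|e\|\le1$. Let $\mathcal H_r$ be the set of members of $\mathcal H$ that meet $\mathcal B_r$. From (5), we have $|\mathcal H|\le CN$ and $d_H\ge cN^{-2}$.

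*Step 1: Differentiation.* Apply the operator $g^T\nabla$ to $e$ in the sense of distributions. It leaves $[g]_1$ unchanged. It maps the indicator of $\{\ell_H\ge0\}$ to $-\ell_H(0)$ times the surface measure of $H$, so the hyperplanes through the origin disappear. Integration by parts and Poincaré's inequality give real numbers $b_H$ such that

$$\Big|\sum_{H\in\mathcal H}b_H\int_H\zeta-\int[g]_1\zeta\Big|=\Big|\int e\,{\rm div}(g\zeta)\Big|\le C\|e\|\,\|\nabla\zeta\|\tag{8}$$

for all $\zeta\in C_c^\infty(\mathcal B_4)$. Choosing a fixed $\zeta$ supported in $\mathcal B_1$, with $\int[g]_1\zeta=1$, gives

$$1\le C\|e\|+C\sum_{H\in\mathcal H_1}|b_H|.\tag{9}$$

It remains to bound the last sum in terms of $\|e\|$.

*Step 2: A crude bound.* Let $\alpha$ be the sine of the angle between two hyperplanes $H$ and $H'$. It is the slope of $\ell_H$ on $H'$. If $|\ell_H|\le t$ somewhere on $H'\cap\mathcal B_4$, then $d(H,H')\le t+C\alpha$. In that case,

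$$t\le d(H,H')/2\quad\Longrightarrow\quad\alpha\ge c\,d(H,H').\tag{10}$$

Fix $H'\in\mathcal H_3$ and let $t=N^{-4}$. The disc $H'\cap\mathcal B_{3.5}$ has area at least $c$. By (10), its part within distance $t$ of another $H\in\mathcal H$ has area at most $Ct/d(H,H')$. These parts have total area $O(1/N)$. Hence some ball of radius $t$, centered on $H'$ and contained in $\mathcal B_4$, meets no other member of $\mathcal H$.

Using a bump function on this ball in (8), we get $|b_{H'}|t^{n-1}\le Ct^n+Ct^{n/2-1}$. Therefore

$$|b_{H'}|\le CN^{2n},\qquad H'\in\mathcal H_3.\tag{11}$$

*Step 3: Weights.* Let $p=n(2n+3)$ and $K=n+p+1$. With $\tau_H={\rm dist}(H,\mathcal B_1)$, define

$$\beta_H=(h/d_H)^{1/4}(1+\tau_H/h)^{-p}.$$

On $\mathcal H_1$ we have $\beta_H\ge1$. Outside $\mathcal H_2$ we have $\beta_H\le CNh^p$, so (11) gives

$$\sum_{H\in\mathcal H_3\setminus\mathcal H_2}\beta_H|b_H|\le CN^{2n+2}h^p=C/N.\tag{12}$$

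We claim that, for every $H'\in\mathcal H$,

$$\sum_{H\in\mathcal H\setminus\{H'\}}\beta_H\Big(\frac{d_H}{d(H,H')}\Big)^K\le C\beta_{H'}.\tag{13}$$

Consider the shell of those $H$ with $s\le d(H,H')<2s$. The $d$-balls of radii $d_H/2$ around them are disjoint, and they lie within distance $3s$ of $H'$. Parametrize hyperplanes by unit normal and offset. Then a $d$-ball of radius $r\le C$ has measure comparable to $r^n$. Consequently, $\sum(d_H/s)^n\le C$ over the shell.

Since $|\tau_H-\tau_{H'}|\le d(H,H')$, we have on the shell

$$(1+\tau_H/h)^{-p}\le(1+\tau_{H'}/h)^{-p}(1+2s/h)^p.$$

Also $d_H\le\min\{2s,h\}$, so $(d_H/s)(1+2s/h)\le4$. The shell therefore contributes to (13) at most

$$(1+\tau_{H'}/h)^{-p}\Big(\frac hs\Big)^{1/4}\sum\Big(\frac{d_H}s\Big)^{n+p+3/4}\Big(1+\frac{2s}h\Big)^p\le C(1+\tau_{H'}/h)^{-p}\Big(\frac hs\Big)^{1/4}.$$

Summing over $s=2^id_{H'}$, $i\ge0$, proves (13).

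*Step 4: Oscillating test functions.* Choose $v\in C_c^\infty(-1,1)$ with $v(0)=1$ and $\int s^jv(s)\,{\rm d}s=0$ for $0\le j<K$. For any fixed $\xi\in C_c^\infty(\mathcal B_3)$, any two distinct hyperplanes, and any $t>0$,

$$\Big|\int_{H'}\xi\,v(\ell_H/t)\Big|\le C\Big(\frac t{d(H,H')}\Big)^{K+1}.\tag{14}$$

This is immediate if $t>d(H,H')/2$ or if the integrand vanishes. Otherwise, (10) applies. Integrate first along the lines of $H'$ on which $\ell_H$ has slope $\alpha$, and expand $\xi$ around the zero of $\ell_H$. The first $K$ Taylor terms integrate to zero, and the remainder contributes $O((t/\alpha)^{K+1})$. This proves (14). The same bound holds with $v'$ in place of $v$.

Fix a nonnegative $\chi\in C_c^\infty(\mathcal B_3)$ that equals one on $\mathcal B_{2.5}$. For a constant $\delta\in(0,1/2)$, define

$$\zeta_H=\chi\,v\Big(\frac{\ell_H}{\delta d_H}\Big),\qquad\zeta=\sum_{H\in\mathcal H_2}{\rm sign}(b_H)\beta_H\zeta_H,\qquad W=\sum_{H\in\mathcal H_2}\beta_H|b_H|.$$

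For $H\in\mathcal H_2$, we have $\int_H\zeta_H=\int_H\chi\ge c$. Bounding the off-diagonal terms with (14) and (13), we find

$$\sum_{H'\in\mathcal H}b_{H'}\int_{H'}\zeta\ \ge\ cW-C\delta\sum_{H'\in\mathcal H_3}\beta_{H'}|b_{H'}|,$$

where $c$ and $C$ do not depend on $\delta$. Fix $\delta$ so that $C\delta\le c/2$. By (12), the right side is at least $cW/2-o(1)$.

The vanishing moments of $v$ also give $|\int[g]_1\zeta_H|\le Cd_H^{K+1}$. Hence $|\int[g]_1\zeta|\le CNh^{K+1}=o(1)$. Now (8) yields

$$W\le C\|e\|\,\|\nabla\zeta\|+o(1).\tag{15}$$

*Step 5: The norm of the test function.* Directly, $\|\nabla\zeta_H\|^2\le C/d_H$. For $H\ne H'$, slice the support of $\zeta_{H'}$ into hyperplanes $H''$ parallel to $H'$. Their offsets fill an interval of length $2\delta d_{H'}$, and each satisfies $d(H,H'')\ge d(H,H')/2$.

On each slice, $\nabla\zeta_{H'}$ is a combination of $\nabla\chi$ and $\chi\nabla\ell_{H'}$, with constant coefficients of size at most $C/d_{H'}$. Applying (14) to $v$ and $v'$ on each slice, we obtain

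$$\Big|\int\nabla\zeta_H^T\nabla\zeta_{H'}\Big|\le\frac C{d_H}\Big(\frac{d_H}{d(H,H')}\Big)^{K+1}\le\frac C{d_{H'}}\Big(\frac{d_H}{d(H,H')}\Big)^K.$$

By (13) and (5),

$$\|\nabla\zeta\|^2\le C\sum_H\frac{\beta_H^2}{d_H}\le\frac Ch\sum_H\Big(\frac h{d_H}\Big)^{3/2}\le\frac{CN}h.$$

Finally, $\sum_{\mathcal H_1}|b_H|\le W$. So (9) and (15) give $1\le C\|e\|\sqrt{N/h}+o(1)$, which proves the lemma. ∎

### B. Proof of Lemma 6

Consider the pairs of indices $(k,j)\ne(l,j')$ whose hyperplanes belong to $\mathcal H$ and are at distance at most $s$. We show that, for small $s$, their expected number is at most $CN^2s^n$.

Let $R=1+\|U_k\|+\|U_l\|$. Since both hyperplanes meet $\mathcal B_4$, we have $1\le|j|,|j'|\le bR$.

If $k=l$, the hyperplanes are parallel, and a small distance $s$ forces $\|U_k\|\ge1/s$. The expected number of such pairs for each $k$ is at most $C\,\mathbf E[R^2\mathbf 1_{\{R\ge1/s\}}]\le Cs^n$.

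Let now $k>l$. Up to a common sign, the unit normals and the offsets of the two hyperplanes differ by at most $Cs$. Both offsets have modulus at least $1/R$. Dividing normals by offsets gives $\|U_k/j-U_l/j'\|\le CsR^2$, and so

$$\|j'U_k-jU_l\|\le CsR^4.\tag{16}$$

Fix the entries of $U_l$ that do not occur in $U_k$. Then $U_k\mapsto j'U_k-jU_l$ is a triangular affine map with determinant of modulus $|j'|^n\ge1$.

On the event $2^i\le R<2^{i+1}$, the joint density of the input samples involved is at most $C{\rm e}^{-c4^i}$. The fixed entries range over a set of volume at most $C2^{in}$, and there are at most $C4^i$ choices of $(j,j')$. By (16), the expected number of close pairs for these $k$ and $l$ is at most

$$C\sum_{i\ge0}4^i\,2^{in}\,{\rm e}^{-c4^i}(s2^{4i})^n\le Cs^n.$$

Summing over $k$ and $l$ proves the claim. Letting $s\to0$ shows that the hyperplanes are almost surely distinct.

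We have $\mathbf E|\mathcal H|\le CN$ and $Nh^n=1$. Grouping the distances below $h$ dyadically,

$$\mathbf E\sum_H(h/d_H)^{3/2}\le CN+C\sum_{i\ge0}2^{3i/2}N^2(2^{-i}h)^n\le CN,$$

because $n\ge2$. Markov's inequality gives the result. ∎

### C. Proof of Theorem 7

*Upper bound.* We estimate the gradient at zero of $x\mapsto\mu(x^Tg_0)$, which equals $\mu'(0)g_0$. By (6),

$$\mu'(x)=\sum_{j\in\mathbf Z}{\rm e}^{-\omega_j^2\sigma^2/2}{\rm e}^{i\omega_jx}.$$

Choose $\kappa$ whose Fourier transform $\hat\kappa$ is even, smooth, compactly supported, $[0,1]$-valued, and equal to one on the unit ball. For $R\ge1$, set

$$\psi_R(x)=R^n\kappa(Rx)\,{\rm e}^{-\|x\|^2/2},\qquad\hat g=-\frac1{N\mu'(0)}\sum_{k=1}^N\frac{\nabla\psi_R(U_k)}{\phi(U_k)}\,\bar z_k .$$

Integration by parts gives

$$\mathbf E\hat g=\frac{g_0}{\mu'(0)}\sum_{j\in\mathbf Z}{\rm e}^{-\omega_j^2\sigma^2/2}\,\hat\psi_R(\omega_jg_0).$$

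Here $\hat\psi_R(\xi)=\mathbf E\,\hat\kappa((\xi+X)/R)$, with $X$ standard normal. This number lies in $[0,1]$, and it is within $\mathbf P\{\|X\|>R/2\}$ of one when $\|\xi\|\le R/2$. The terms with $|\omega_j|b>R/2$ have total weight at most $C{\rm e}^{-cR^2}$. Hence the bias is at most $C{\rm e}^{-cR^2}$.

The function $\phi(x)\,\mathbf E[\bar z_k^2\mid U_k=x]$ is bounded uniformly over $\Theta$. So each summand has second moment at most

$$C\int\big(R^{2n+2}\|(\nabla\kappa)(Rx)\|^2+R^{2n}\|x\|^2\kappa(Rx)^2\big)\,{\rm d}x\le CR^{n+2}.$$

Summands at lag $n$ or more are independent, so the variance is at most $CR^{n+2}/N$. Taking $R$ to be a sufficiently large multiple of $\sqrt{\log N}$ proves the upper bound.

*Lower bound.* Fix a closed cube $Q\subset\Theta$ with sides parallel to the axes. Let $R=c_0\sqrt{\log N}$, where $c_0$ is a small constant chosen below. For large $N$, with probability at least $1/2$, the input satisfies

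$$\sum_k{\rm e}^{\|U_k\|^2/4}\le CN,\qquad\max_k\sum_lR^n{\rm e}^{-R^2\|U_k-U_l\|^2/4}\le CN.\tag{17}$$

The first bound follows from Markov's inequality. For the second, condition on $U_k$. The terms with $|l-k|<n$ sum to at most $2nR^n$. The others split into $n$ classes of independent variables with values in $[0,R^n]$ and means at most $C$. Hoeffding's inequality and a union bound over $k$ apply.

Fix an input that satisfies (17). Let $a_k$ now denote the first components of the coefficients in (1), and put

$$e(g)=a_0+\sum_{k=1}^Na_k\,\mu(U_k^Tg)-[g]_1,\qquad A^2=\sum_{k=1}^Na_k^2 .$$

The variance of $q(x+\varepsilon_k)$ is continuous, positive, and periodic in $x$. So the conditional risk, averaged over $Q$, is at least $c\big(\int_Qe^2+A^2\big)$. We may suppose that

$$\int_Qe^2+A^2\le(\log N)^{1+n/2}/N,\tag{18}$$

since otherwise the required bound holds for this input. We show that $A^2\ge cR^{n+2}/N$.

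*Step 1: Continuation to the origin.* From (6), we have $|\mu(x+iy)|\le|x+iy|+C{\rm e}^{y^2/(2\sigma^2)}$. Let

$$\Omega=\{z\in\mathbf C:|{\rm Re}\,z|<b+1,\ |{\rm Im}\,z|<\sigma/(2\sqrt n)\}.$$

For $g\in\Omega^n$, it follows that $|\mu(U_k^Tg)|^2\le C{\rm e}^{\|U_k\|^2/4}$. By (17) and the Cauchy-Schwarz inequality, $|e-a_0|\le C(1+A\sqrt N)$ on $\Omega^n$. By (18), $a_0$ obeys a bound of the same form. Thus $|e|\le M_N:=C(\log N)^{n+1}$ on $\Omega^n$.

By Cauchy's estimate, $e$ is $CM_N$-Lipschitz on $Q$. If $\delta=\max_Q|e|$, then $\int_Qe^2\ge c\,\delta^2(\delta/M_N)^n$. Hence $\delta\le N^{-c}$ for large $N$.

We use the two-constants theorem [20, Sec. 4.3] in the following form. Given a nondegenerate compact segment and a closed disc in $\Omega$, there is $\theta\in(0,1)$ with this property: a holomorphic function bounded by $M$ on $\Omega$, and by $\delta\le M$ on the segment, is bounded by $\delta^\theta M^{1-\theta}$ on the disc. Applying it to one coordinate at a time gives constants $r,\gamma>0$ such that, for large $N$,

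$$|e(g)|\le N^{-\gamma}\qquad\text{for all }g\in\mathbf C^n\text{ with }\max_i|[g]_i|\le r.\tag{19}$$

*Step 2: From Taylor coefficients to frequencies.* For $j\ge1$, the homogeneous part of degree $j$ of $e$ is

$$e_j(\xi)=\frac{\mu^{(j)}(0)}{j!}\sum_ka_k(U_k^T\xi)^j-\mathbf 1_{\{j=1\}}[\xi]_1 .$$

By (19) and Cauchy's estimate, $|e_j(\xi)|\le N^{-\gamma}(\|\xi\|/r)^j$.

For odd $j$, all terms in the series for $\mu^{(j)}(0)$ have the same sign. Keeping only the term with index $l=\lceil\sqrt j\,\rceil$ gives

$$|\mu^{(j)}(0)|\ge2\omega_l^{j-1}{\rm e}^{-\omega_l^2\sigma^2/2}\ge c^jj^{j/2}.$$

Let $T(\xi)=\sum_ka_k\sin(U_k^T\xi)$. Expanding the sine, we obtain

$$\Big|T(\xi)-\frac{[\xi]_1}{\mu'(0)}\Big|\le\sum_{j\ {\rm odd}}\frac{|e_j(\xi)|}{|\mu^{(j)}(0)|}\le N^{-\gamma}\sum_{j\ge1}\frac{(C\|\xi\|)^j}{j^{j/2}}\le CN^{-\gamma}{\rm e}^{C\|\xi\|^2}.$$

These constants do not depend on $c_0$. For $c_0$ small and $N$ large, the right side is at most one when $\|\xi\|\le R$. Therefore $\int_{\|\xi\|\le R}T^2\ge cR^{n+2}$.

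*Step 3: The variance.* On the other hand,

$$\int_{\|\xi\|\le R}T^2\le C\int\Big|\sum_ka_k{\rm e}^{iU_k^T\xi}\Big|^2{\rm e}^{-\|\xi\|^2/R^2}{\rm d}\xi=C\sum_{k,l}a_ka_lR^n{\rm e}^{-R^2\|U_k-U_l\|^2/4}.$$

By $2|a_ka_l|\le a_k^2+a_l^2$ and (17), this is at most $CNA^2$. Hence $A^2\ge cR^{n+2}/N$. Averaging over the input proves the lower bound. ∎

### D. Proof of Theorem 9

Let $m_k=U_k^Tg_0$. The score of $\bar z_k$ with respect to $m_k$ is

$$s_k=\big(\mathbf E[w_k\mid\bar z_k,m_k]-m_k\big)/\sigma^2 .$$

Let $V(m)$ and $\mathcal I(m)$ be the variances of $\bar z_k$ and $s_k$ given $m_k=m$. Their conditional covariance is $\mu'(m)$. These three functions are continuous, positive, and periodic. Define

$$P=\mathbf E[\mu'(m_k)U_kU_k^T],\quad S=\mathbf E[V(m_k)U_kU_k^T],\quad J=\mathbf E[\mathcal I(m_k)U_kU_k^T].$$

*Asymptotic covariances.* Since $\mu'\ge c$, equation (7) is the first-order condition of a strongly convex function whenever $U$ has full rank. Its solution is unique and satisfies $\hat g^{\rm IM}-g_0=O_P(N^{-1/2})$. Since $\mu''$ is bounded, a Taylor expansion gives

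$$\sqrt N(\hat g^{\rm IM}-g_0)=\frac{P^{-1}}{\sqrt N}\sum_kU_k\big(\bar z_k-\mu(m_k)\big)+o_P(1).$$

The Jacobian of $\Gamma$ is symmetric, bounded below by $cI$, and equal to $P$ at $g_0$. Hence $\Gamma$ is a diffeomorphism, and the delta method gives

$$\sqrt N(\hat g^{\rm BC}-g_0)=\frac{P^{-1}}{\sqrt N}\sum_k\Big[U_k\big(\bar z_k-\mu(m_k)\big)+\xi_k\Big]+o_P(1),$$

where $\xi_k=U_k\big(\mu(m_k)-U_k^T\Gamma(g_0)\big)$.

The $\xi_k$ have zero mean and depend only on the input. So they are uncorrelated with the other terms. Let $S_u=\sum_{|l|<n}\mathbf E[\xi_k\xi_{k+l}^T]\succeq0$. The central limit theorem for finitely dependent sequences gives asymptotic normality, with

$$\Sigma_{\rm IM}=P^{-1}SP^{-1},\qquad\Sigma_{\rm BC}=P^{-1}(S+S_u)P^{-1}.$$

*Strict inefficiency.* The matrix $\Sigma_{\rm IM}-J^{-1}$ is the covariance of

$$P^{-1}U_k\big(\bar z_k-\mu(m_k)\big)-J^{-1}U_ks_k .$$

Suppose that it annihilates a vector $x\ne0$. Since $x^TJ^{-1}U_k\ne0$ almost surely, $s_k$ is then affine in $\bar z_k$ for almost every $U_k$. So is $\mathbf E[w_k\mid\bar z_k,m_k]-\bar z_k$. But this difference tends to $\mp1/2$ as $\bar z_k\to\pm\infty$, because a Gaussian conditioned on a remote interval concentrates at the nearer endpoint. This contradiction proves $\Sigma_{\rm IM}\succ J^{-1}$.

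*Large gain.* Distinct shifts of a nonzero finite impulse response are linearly independent. So $(m_k,m_l)$ is a nondegenerate Gaussian pair for $k\ne l$. By the Riemann-Lebesgue lemma, as the gain grows, their fractional parts become independent, uniform, and independent of $(U_k,U_l)$. Also $B(g_0)\|g_0\|\to0$.

Write $\bar V$ and $\bar{\mathcal I}$ for the averages over one period. It follows that

$$P\to I,\quad S\to\bar VI,\quad J\to\bar{\mathcal I}I,\quad S_u\to I\int_0^1(\mu(m)-m)^2\,{\rm d}m .$$

If $m$ is uniform on $[0,1]$, the quantization error of $m+\varepsilon_k$ is uniform and independent of $\varepsilon_k$. Hence $\bar V+\int_0^1(\mu(m)-m)^2{\rm d}m=\sigma^2+1/12$, and

$$\eta_{\rm IM}=\frac1{\bar V\bar{\mathcal I}}\le1,\qquad\eta_{\rm BC}=\frac1{(\sigma^2+1/12)\bar{\mathcal I}}\le12\bar V .$$

Let $\Lambda$ be the piecewise linear interpolant of $x^2$ at the integers. For uniform $m$, the difference $q(m+\varepsilon_1)-q(m+\varepsilon_2)$ is an unbiased rounding of $\varepsilon_1-\varepsilon_2$ to a neighboring integer. Therefore

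$$\bar V=\tfrac12\,\mathbf E\,\Lambda(\varepsilon_1-\varepsilon_2).\tag{20}$$

Since $\Lambda(x)\le|x|+x^2$, we get $\bar V\le\sigma/\sqrt\pi+\sigma^2$. This proves the bound on $\eta_{\rm BC}$.

*The bound on $\eta_{\rm IM}$.* Fix $m_k=m$ and let $p_j(m)=\Phi((m-j)/\sigma)$, where $\Phi$ is the standard normal distribution function. The score increases with $\bar z_k$. So $s_k=\sum_j\alpha_j(\mathbf 1_{\{w_k\ge j\}}-p_j)$, with bounded $\alpha_j\ge0$. The indicators are positively correlated, which gives

$$\mathcal I(m)=\sum_j\alpha_jp_j',\qquad\mathcal I(m)\ge\sum_j\alpha_j^2p_j(1-p_j).$$

By the Cauchy-Schwarz inequality, $\mathcal I(m)\le\sum_j(p_j')^2/\big(p_j(1-p_j)\big)$. Average over $m$ and use Pólya's inequality $\Phi(x)(1-\Phi(x))\ge\frac14{\rm e}^{-2x^2/\pi}$ [21]. This yields

$$\bar{\mathcal I}\le\frac1\sigma\int\frac{(\Phi')^2}{\Phi(1-\Phi)}\le\frac2{\sigma\sqrt{\pi-2}}=\frac1{2\sigma\sigma_0},\qquad\sigma_0^2:=\frac{\pi-2}{16}<\frac1{12}.\tag{21}$$

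Suppose first that $\sigma\le\sigma_0$. The function $\Lambda$ is convex and $\Lambda(0)=0$, so (20) shows that $\bar V/\sigma$ is nondecreasing in $\sigma$. Thus $\bar V\le(\sigma/\sigma_0)(\sigma_0^2+1/12)$. With (21), this gives

$$\eta_{\rm IM}\ge\frac{2\sigma_0^2}{\sigma_0^2+1/12}=\frac{6(\pi-2)}{3\pi-2}.$$

Suppose now that $\sigma\ge\sigma_0$. Summing over the quantization intervals shows that $\bar{\mathcal I}$ is the Fisher information for location of $\varepsilon_k$ plus an independent uniform variable on $[-\frac12,\frac12]$. By Stam's inequality [22], reciprocal Fisher information is superadditive over independent summands. Combining this with (21) at $\sigma_0$ gives $1/\bar{\mathcal I}\ge2\sigma_0^2+(\sigma^2-\sigma_0^2)$. Hence

$$\eta_{\rm IM}\ge\eta_{\rm BC}\ge\frac{\sigma^2+\sigma_0^2}{\sigma^2+1/12}\ge\frac{2\sigma_0^2}{\sigma_0^2+1/12}.\qquad∎$$
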